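\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\torus}{\mathbb{T}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\ind}{{\bf 1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An artificial phase transition that no Markovian coupling avoids,
for a planar multitype hard core gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Coupling from the past turns the birth death chain of a repulsive point
process into a perfect sampler, but the sampler can become very slow as the
intensity grows.  This is known as an artificial phase transition, and one
might hope that a better coupling removes it whenever the chain itself is
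fast.  That hope is shown to be false.  The example is a stationary,
isotropic, finite range hard core gas in the plane, with many types of points
and a suitably chosen exclusion distance for each pair of types.  On the torus
of side $n$, over a range of intensities, its chain has spectral gap at least
$1/2$ and mixes in time $O(n^2)$, yet every Markovian coupling has worst case
coupling time at least $\exp(n^{2-o(1)})$.  In the other direction, the
unmodified algorithm of Kendall and M{\o}ller is shown to be fast for every
repulsive pair interaction when intensity times interaction volume is below 2.
\end{abstract}

\section{Introduction}

In a hard core gas, points are scattered at random subject to the rule that no
two come too close.  When the points carry types, as do trees of several
species, the least allowed distance can depend on the two types involved.  The
standard Markov chain for such models is the birth death chain of
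Preston~\cite{preston}.  Kendall and M{\o}ller~\cite{km} combined it with
coupling from the past~\cite{pw} to obtain exact samples, a method known as
dominated coupling from the past (dcftp).

The method slows down abruptly as the intensity $\lambda$ rises.  Huber,
McCall, Rozenfeld and Xu~\cite{hmrx} studied this {\em artificial phase
transition} for planar points kept at distance $R$.  They proved that dcftp is
fast for $\lambda R^2 < .4503$, and their simulations put the limit of their
approach near $.625$.  The chain is now known to mix well at larger
intensities~\cite{kko,gjmpps}.  So the fault seems to lie with the algorithm,
which makes two choices: how to couple the runs of the chain, and how to detect
that they have met.  Can better choices always remove the transition?

We prove that they cannot.  Take a planar gas with a large number $M$ of types,
whose exclusion distances are drawn once and for all from a fixed bounded law
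described below.  With high probability over that draw, the following hold on
every large torus, of side $n$.
\begin{itemize}
\item For $\lambda \leq M^{1/6}$ the chain has spectral gap at least $1/2$ and
mixing time $O(n^2)$ (Theorem~\ref{THM:mix}).
\item For $\lambda \leq 1/2$, dcftp needs to look back only $O(\log n)$ time
units (Theorem~\ref{THM:fast}).
\item For $M^{1/12} \leq \lambda \leq M^{1/6}$, two runs started from the empty
configuration one time unit apart are very unlikely to meet before time
$\exp(n^{2-o(1)})$, under {\em any} Markovian coupling (Theorem~\ref{THM:slow}).
\end{itemize}
The last statement is the main result.  The coupling may be nonlocal, may depend
on the whole past, and may pair a birth in one run with a birth anywhere in the
other.  It is only forbidden to look into the future.  Coupling from the past
built on such a coupling is therefore slow even if coalescence is detected at no
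cost.  Theorem~\ref{THM:fast} applies to all repulsive pair interactions, and for
the model of~\cite{hmrx} it reaches $\lambda R^2 < 2/\pi \approx .6366$.

The closest earlier theorem is that of Kumar and Ramesh~\cite{kr}.  They built
graphs on which the Jerrum--Sinclair chain for matchings mixes rapidly but has no
fast Markovian coupling.  Burdzy and Kendall~\cite{bk} studied when Markovian
couplings attain the spectral gap.  For hard spheres, the failure of particular
couplings inside the fluid phase has been seen numerically and is called damage
spreading~\cite{bck,hk}.  We know of no earlier result that rules out all
Markovian couplings for a rapidly mixing point process in Euclidean space.  Our
lower bound concerns Preston's chain only.  It says nothing about chains with swap
moves~\cite{swap}, couplings of many steps at once~\cite{kendall}, or perfect
samplers based on spatial mixing~\cite{agpp}.

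Section~\ref{SEC:setup} builds the gas, and Section~\ref{SEC:chain} shows that its
chain mixes rapidly.  Section~\ref{SEC:dcftp} treats dcftp at low intensity and
defines Markovian couplings.  Section~\ref{SEC:bounding} proves the main result,
and Section~\ref{SEC:conclusion} says what remains open.

\section{Setting up the multitype hard core gas}
\label{SEC:setup}

Let $\torus = \real^2/n\ints^2$ for a large integer $n$, and let
$S = \torus \times \{1,\ldots,M\}$.  A point $(x,a) \in S$ has location $x$ and
type $a$.  Let $\mu$ be the product of Lebesgue measure and the uniform
distribution on types.  Given a symmetric matrix of distances $(R_{ab})$, the points
$(x,a)$ and $(y,b)$ {\em conflict} if $|x-y| < R_{ab}$.  The gas has law $\pi$, that
of a Poisson process of intensity $\lambda\mu$ conditioned to have no conflicts.
Acceptance/rejection samples it in at most $e^{\lambda n^2}$ trials on average.

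Two absolute constants are used to choose the distances.  A {\em cell} is a square
$v + [0,1)^2$ with $v$ an integer vector.  Fix an integer $r \geq 2$ so large that,
in the plane,
\begin{equation}
\label{EQN:r}
21 \sum_{\text{cells } Q \not\subset [-r,r)^2}
  e^{-\operatorname{dist}(Q,[0,1)^2)} \leq \frac14,
\end{equation}
and put $R = 10r$.  Let $k(u)$ be the fraction of a disc of diameter $R$ that is
covered by its translate through distance $u$, and set
\[
g(u) = \tfrac12 e^{-u} k(u).
\]
Then $g$ decreases continuously from $g(0) = 1/2$, vanishes exactly on $[R,\infty)$,
and has $g(\sqrt2) \geq 1/10$.  The function $g(|\cdot|)$ is positive definite on
$\real^2$, since $e^{-|\cdot|}$ has a positive Fourier transform and $k(|\cdot|)$ is
an autocorrelation.

Draw the distances $R_{ab}$, $a<b$, independently with $\prob(R_{ab} > u) = g(u)$,
and set $R_{aa} = 2R$.  Points of a configuration that are less than $2R$ apart have
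distinct types, so a cell holds at most $M$ points.  Only the following property of
the draw is needed.

\begin{lemma}
\label{LEM:regular}
With probability tending to 1 as $M \to \infty$, for all $m \leq (\log M)^2$, all
distinct types $a_1,\ldots,a_m$, and all $u_1,\ldots,u_m \geq 0$,
\begin{equation}
\label{EQN:regular}
\Big| \frac1M \#\{b : R_{a_i b} \leq u_i \text{ for all } i\}
   - \prod_{i=1}^m (1 - g(u_i)) \Big| \leq M^{-2/5}.
\end{equation}
\end{lemma}

\begin{proof}
Discarding $b \in \{a_1,\ldots,a_m\}$ costs $O(m/M)$.  For the other $b$ the events
being counted are independent, and each has probability $\prod(1-g(u_i))$.  By
Hoeffding's inequality a deviation of $M^{-2/5}/2$ has probability at most
$2\exp(-M^{1/5}/4)$.  Both terms in~\eqref{EQN:regular} are monotone in each $u_i$.
So at a further cost of $O(m/M)$ it is enough to use the $M+1$ values in $[0,R]$ at
which $g$ is a multiple of $1/(2M)$.  This leaves $\exp(O(\log^3 M))$ choices, and a
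union bound finishes the proof.
\end{proof}

From now on $M$ is sufficiently large, the distances are fixed and
satisfy~\eqref{EQN:regular}, and $n$ is sufficiently large in terms of $M$.

Let $F(X) \subset S$ be the set of points that conflict with nothing in the
configuration $X$, and let $p_X(z)$ be the fraction of types $b$ with
$(z,b) \in F(X)$.  Points at distance less than $R$ from $z$ have distinct types, and
more distant points exclude at most their own type.  So if at most $(\log M)^2$
points of $X$ lie within $2R$ of $z$, then
\begin{equation}
\label{EQN:free}
\Big| p_X(z) - \prod_{(x,a) \in X} (1 - g(|x-z|)) \Big| \leq 2M^{-2/5}.
\end{equation}

\section{The birth death chain}
\label{SEC:chain}

Points are proposed at rate $\lambda\mu$, a proposal is accepted if it lies in
$F(X)$, and each point dies at rate 1.  Writing
$D_\xi h(X) = h(X \cup \{\xi\}) - h(X)$, the generator is the bounded operator
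\[
\gen h(X) = \lambda \int_{F(X)} D_\xi h(X) \, \mu(d\xi)
   - \sum_{\xi \in X} D_\xi h(X \setminus \{\xi\}).
\]
It is reversible for $\pi$, with Dirichlet form
$\mathcal{E}(h,h') = \lambda \mean_\pi \int_{F(X)} D_\xi h \, D_\xi h' \, \mu(d\xi)$.

\begin{theorem}
\label{THM:mix}
For the gas of Section~\ref{SEC:setup} with $\lambda \leq M^{1/6}$, the chain has
spectral gap at least $1/2$.  From every initial configuration, it is within $1/4$ of
$\pi$ in total variation at time $\lambda n^2 + \log(Mn^2) + 6$.
\end{theorem}

The proof is the Bochner argument of Kondratiev, Kuna and Ohlerich~\cite{kko}; see
also~\cite{bcdp,gjmpps}.  It is included because our points carry types.

\begin{proof}
Let $f(\xi,\zeta)$ be the indicator of a conflict, and let $\mathcal{K}$ be the
operator on $L^2(\mu)$ with kernel $f$.  Consider the matrix
$A(u)_{ab} = [\ind(u < R_{ab}) - g(u)]/M$.  By~\eqref{EQN:regular} with $m = 1,2$, the
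off-diagonal entries of $A(u)^2$ are at most $3M^{-7/5}$ in absolute value.  Its
diagonal entries are at most $1/M$.  Summing over a row shows that $A(u)$ has norm at
most $2M^{-1/5}$, and $A(u) = 0$ for $u \geq 2R$.  The kernel $g(|x-y|)$ is positive
semidefinite, so $\mathcal{K} \geq -8\pi R^2 M^{-1/5} \geq -1/(2\lambda)$.

Let $\gen^\xi$ be the generator in which births that conflict with $\xi$ are
suppressed.  For $\xi \in F(X)$, comparing the moves from $X$ and from
$X \cup \{\xi\}$ gives
\[
D_\xi \gen h = -D_\xi h + \gen^\xi D_\xi h
   - \lambda \int_{F(X)} f(\xi,\zeta) D_\zeta h \, \mu(d\zeta).
\]
The operator $\gen^\xi$ is reversible, hence nonpositive, for $\pi$ restricted to
$\{X : \xi \in F(X)\}$.  Therefore
\[
\mean_\pi (\gen h)^2 = -\mathcal{E}(h,\gen h)
 \geq \mathcal{E}(h,h) + \lambda^2 \mean_\pi
   \big\langle \ind_{F(X)} Dh, \mathcal{K} \ind_{F(X)} Dh \big\rangle
 \geq \tfrac12 \mathcal{E}(h,h).
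\]
Only constants have $\mathcal{E}(h,h) = 0$, so the spectral theorem gives the gap.

By time $\log(Mn^2)+3$ all initial points are dead with probability at least $7/8$.
On that event the configuration is a subset of a Poisson process of intensity at most
$\lambda\mu$.  Counting subsets shows that its law on that event has density at most
$e^{\lambda n^2}$ with respect to $\pi$, and so $L^2$ norm at most $e^{\lambda n^2/2}$.
After a further time $\lambda n^2 + 3$, the total variation distance is at most
$1/8 + e^{-3/2}/2 < 1/4$.
\end{proof}

\section{Coupling from the past}
\label{SEC:dcftp}

Consider first a general repulsive pair interaction.  Here $(S,\mu)$ is any finite
diffuse measure space, $f : S^2 \to [0,1]$ is symmetric and measurable, and a
proposal $\xi$ is accepted with probability
$q_X(\xi) = \prod_{\zeta \in X}(1 - f(\xi,\zeta))$.

The dominating process of~\cite{km} is the stationary process that accepts every
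proposal.  At time $-t$, start an upper process $U$ equal to it and a lower process
$L$ that is empty.  Deaths apply to both.  A proposal $\xi$ carries a uniform mark in
$[0,1]$.  It joins $U$ if the mark is below $q_L(\xi)$, and it joins $L$ if the mark
is below $q_U(\xi)$.  If $L = U$ at time 0, their common value is the output.
Otherwise the depth $t$ is increased.

\begin{theorem}
\label{THM:fast}
If $\alpha = \lambda \sup_\xi \int f(\xi,\zeta)\, \mu(d\zeta) < 2$, then at depth $t$,
\[
\prob(L \neq U \text{ at time } 0) \leq
  2\lambda\mu(S) \exp\Big( -\frac{2-\alpha}{2+\alpha}\, t \Big).
\]
\end{theorem}

Huber~\cite{swap} proved such a b&#8203;ound for this algorithm, on Strauss processes, when
$\alpha < 1$, and reached $\alpha < 2$ by adding swap moves.  The proof below uses a
count plus an area, as in~\cite{hmrx}.  It discounts the area that is surely blocked,
as the path coupling metrics of~\cite{lv,hpp} do.

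\begin{proof}
Let $N = \#(U \setminus L)$ and $A = \lambda\int (q_L - q_U)\, d\mu$.  The drift of $N$
is $A - N$.  Births contribute to the drift of $A$ the amount
\[
\lambda^2 \iint f(\xi,\zeta) \,[\, q_L(\xi) q_U(\zeta) - q_U(\xi) q_L(\zeta) \,]\,
  \mu(d\xi)\mu(d\zeta) = 0.
\]
For deaths, fix $\xi$ and let each $\zeta \in U$ block it independently with
probability $f(\xi,\zeta)$.  Let $I$ and $J$ count the blockers in $L$ and in
$U \setminus L$.  Deaths contribute
$\lambda\int [\prob(I = 1) - \prob(I+J = 1)]\,\mu(d\xi)$.  A check of cases gives
\[
\ind(I = 1) - \ind(I+J = 1) \leq J - 2\cdot\ind(I = 0, J \geq 1),
\]
so the drift of $A$ is at most $\alpha N - 2A$.  Hence $\phi = N + 2A/(2+\alpha)$ has
drift at most $-\kappa(N + A) \leq -\kappa\phi$, where $\kappa = (2-\alpha)/(2+\alpha)$.
Initially $\mean\phi \leq 2\lambda\mu(S)$, and $\phi \geq 1$ whenever $L \neq U$.
\end{proof}

For the gas of Section~\ref{SEC:setup}, \eqref{EQN:regular} bounds $\alpha/\lambda$ by
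$\int g(|x|)\,dx + o(1) < 3.2$.  So the theorem applies when $\lambda \leq 1/2$.

Now allow any way of coupling the chain.  Let $Y$ be a run that is empty until time
$-1$ and then follows the chain.  Let $X$ be a run that is empty until time 0 and then
follows the chain.  Call $(X,Y)$ a {\em Markovian coupling} if there is a filtration
$(\mathcal{F}_t)$ with respect to which both are Markov processes with the prescribed
transitions.  The pair need not itself be Markov.  (The term {\em co-adapted} is also
used.)  We use two consequences for each run.  Once the run has started, its births in
a predictable set have intensity $\lambda$ times the $\mu$-measure of the free part of
that set.  And given $\mathcal{F}_t$, the remaining lifetimes of its points are
independent exponentials of mean 1.

Two runs driven by a common update rule and common fresh randomness form a Markovian
coupling.  So do two runs driven by a common dominating process.  Coupling from the
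past can stop at depth $t$ only if the runs started empty at times $-t$ and $-t-1$
agree at time 0.  A lower bound on the meeting time of $X$ and $Y$ is therefore a lower
bound on the depth, however coalescence is detected.

\section{Bounding the coupling time from below}
\label{SEC:bounding}

In this section $c$ and $C$ denote positive absolute constants, which may change from
line to line.

\begin{theorem}
\label{THM:slow}
Take the gas of Section~\ref{SEC:setup}, with $M$ large, $n$ large in terms of $M$, and
$M^{1/12} \leq \lambda \leq M^{1/6}$.  Let $t_n = \exp(n^2/(\log n)^{122})$.  Every
Markovian coupling satisfies
\[
\prob(X_t = Y_t \text{ for some } t \in [0,t_n]) \leq 1/t_n.
\]
Moreover, for each $t \in [0,t_n]$ and each cell, the probability that $X_t$ and $Y_t$
have a common point in that cell is at most $\lambda^{-c}$.
\end{theorem}

Up to the logarithms in the exponent, $t_n$ is the cost of acceptance/rejection.

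The mechanism is as follows.  A type is rarely free at a given location.  If the two
runs hold different types, then a type that is free in one is unlikely to be free in
the other, so the runs keep acquiring different types.  Agreement can thus occur only
where it already held on all sides.  Tracing it backwards leads to time 0, when there
was none.  The difficulty is that a coupling can match a region of $Y$ with any region
of $X$, and can move the match around to exploit rare fluctuations of either run.  We
therefore follow a position in each run.

Let $\Lambda = \log\lambda$, so that $\lambda^6 \leq M \leq \lambda^{12}$.  Write
$\ints_n = \ints/n\ints$, and use $\|\cdot\|$ for the maximum distance on $\ints_n^2$
and on $\ints_n^2 \times \ints$.  For $v \in \ints_n^2$ define three nested squares
\[
B_v = v + [-r,r)^2, \quad B_v^+ = v + [-11r,11r)^2, \quad V_v = v + [-25r,25r)^2.
\]
Fix a constant $\tau \geq 1$ with $84r^2 e^{-\tau} \leq 1/1000$.  {\em Period} $j$ is
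the time interval $((j-1)\tau, j\tau]$.

A point of $X$ and a point of $Y$ are {\em twins} if they have the same type and were
born at the same instant.  Each point has at most one twin.  A {\em site} is a triple
$\sigma = (v,w,j) \in \ints_n^2 \times \ints_n^2 \times \ints$.  It is {\em matched} if,
at time $j\tau$,
\begin{itemize}
\item at least $\Lambda/500$ points of $Y$ in $B_v$ have a living twin in $B_w$, and
\item $X$ has at most $84r^2\Lambda$ points in $B_w$.
\end{itemize}
No site with $j \leq 0$ is matched.  Since each twin lies in only $4r^2$ of the squares
$B_v$,
\begin{equation}
\label{EQN:mult}
\#\{v : (v,w,j) \text{ is matched}\} \leq C \quad \text{for every } (w,j).
\end{equation}

A coupling can make distant parts of the two runs dependent, so a substitute for
independence is needed.  Call an event {\em $\epsilon$-rare} for a run in a given
space-time region if there is a nonnegative martingale of locally finite variation
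that starts at most at $\epsilon$, ends at least at 1 on the event, and jumps only when
that run has a birth or death in the region.  Adding martingales shows that the values
of $\epsilon$ add under unions.

\begin{lemma}
\label{LEM:rare}
\begin{enumerate}
\item[(a)] If $m$ events are $\epsilon$-rare for the same run in disjoint regions, then
they all occur with probability at most $\epsilon^m$.
\item[(b)] Let $N$ count the births of a run in a predictable subset of a bounded
region, or its deaths in the region, and let $A$ be the integrated intensity of $N$.
For a constant $u>0$, the event $\{N \geq 1, A \leq u\}$ is $eu$-rare.  The events
$\{N \geq 3u, A \leq u\}$ and $\{N \leq u, A \geq 4u\}$ are $e^{-u}$-rare.
\item[(c)] Select an $\mathcal{F}_s$-measurable set of living points of a run in a
square $V$.  Suppose that an event is determined by $\mathcal{F}_s$ and by which of
these points live to time $t$, and has conditional probability at most $\epsilon$ given
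$\mathcal{F}_s$.  Then it is $\epsilon$-rare in $V \times [s,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A run makes one move at a time, so the $m$ martingales have no common jumps.  They
have finite variation, so their product is a nonnegative local martingale.  Its mean is
thus at most $\epsilon^m$.

(b) Use multiples of the martingale $\exp(\theta N_t - (e^\theta-1)A_t)$, with $\theta$
equal to $\log(1/u)$, $1$ and $-1$ respectively.  (The first claim is trivial for
$u \geq 1$.)

(c) For the event $E$, use the martingale that equals $\epsilon$ until time $s$ and
$\epsilon + \prob(E|\mathcal{F}_{s'}) - \prob(E|\mathcal{F}_s)$ at times $s' \geq s$.
\end{proof}

The next lemma traces agreement back through one period.  Let
$\mathcal{D} = \{0,\pm e_1,\pm e_2\} \subset \ints^2$.

\begin{lemma}
\label{LEM:step}
For each site $\sigma = (v,w,j)$ with $j \geq 1$, let
$I_j = [(j-1)\tau - 28\Lambda, j\tau]$.  There are an event that is $\lambda^{-c}$-rare
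for $X$ in $V_w \times I_j$ and an event that is $\lambda^{-c}$-rare for $Y$ in
$V_v \times I_j$ such that, if neither occurs, the following hold.
\begin{enumerate}
\item[(i)] Suppose that for some $u \in v + \mathcal{D}$, no site $(u,w',j-1)$ with
$\|w'-w\| \leq R$ is matched.  Then no point of $Y$ born in $B_v$ during period $j$ has
a twin in $B_w$, and $\sigma$ is not matched.
\item[(ii)] If $v = w$ and $X_{j\tau} = Y_{j\tau}$, then $\sigma$ is matched.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t = j\tau$, $t_0 = t - \tau$ and $W = 14\Lambda$.  In this proof we look only at
$X$ in $V_w$ and $Y$ in $V_v$.  We {\em discard} a bounded number of events, each
$\lambda^{-c}$-rare for one of the runs by Lemma~\ref{LEM:rare}(b) or (c).  Their unions
are the two events in the statement.  Events involving $u$ are discarded for all five
choices of $u$.

{\em Step 1: no cell is crowded.}  Each run has at most $CM$ points in its square, and
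$CMe^{-W} \leq C\lambda^{-2}$.  Discard the events that a point lives throughout
$[t_0-2W,t_0-W]$ or throughout $[t_0-W,t_0]$.

If a cell holds at least $20\Lambda$ points, apply~\eqref{EQN:regular} to
$\lceil 20\Lambda \rceil$ of them.  The birth intensity in the cell is then at most
$\lambda(.9^{20\Lambda} + M^{-2/5}) \leq 2/\lambda$.  Discard the event that such a
birth occurs during $I_j$.  By considering the youngest point in a cell, we see that
every cell holds at most $21\Lambda$ points throughout $[t_0-W,t]$.  So~\eqref{EQN:free}
applies wherever it is used below, and $\lambda$ times its error is at most $1/\lambda$.

{\em Step 2: equal types mean twins.}  During $[t_0-W,t]$, births in one run of a type
already present in the other have intensity at most $C\lambda\Lambda/M$.  Discard the
event that such a birth occurs.  Every point alive during $[t_0,t]$ was born after
$t_0-W$.  Hence at any time in $[t_0,t]$, a point of $X$ and a point of $Y$ of the same
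type are twins.

{\em Step 3: $Y$ has at least $\Lambda/2$ points in $B_u$ at times $t_0$ and $t$.}  Let
$s$ be one of these times, and let $h = \lambda^{-1/8}$.  The run $Y$ is active on
$[s-h,s]$, since it starts at time $-1$.  Its deaths in $B_u$ in this interval have
integrated intensity at most $C\Lambda h$, so discard the event that one occurs.

If the claim fails, then $B_u$ holds fewer than $\Lambda/2$ points throughout the
interval, and sees fewer than $\Lambda/2$ births.  Now $1 - g(x) \geq \exp(-e^{-x})$.
By~\eqref{EQN:r}, \eqref{EQN:free} and Step 1, the birth intensity in the cell
$u + [0,1)^2$ is at least $\lambda e^{-\Lambda/2 - \Lambda/4} - 1/\lambda$.  So the
integrated birth intensity in $B_u$ exceeds $2\Lambda$.  Discard this event too.

Steps 1 to 3 prove (ii).  Now assume the hypothesis of (i).

{\em Step 4: many points of $Y$ have no counterpart in $X$.}  Call a point of $Y$ in
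$B_u$ an {\em orphan} if no point of $X$ in $B_w^+$ has its type.  The square $B_w^+$ is
the union of 121 squares $B_{w'}$ with $\|w'-w\| \leq R$.  None of the sites
$(u,w',j-1)$ is matched, and by Step 1 each meets the second condition for being
matched.  So by Steps 2 and 3 there are at least
$\Lambda/2 - 121\Lambda/500 \geq \Lambda/4$ orphans at time $t_0$.

Using a Chernoff bound, discard the event that there are this many but fewer than
$e^{-\tau}\Lambda/8$ of them live to time $t$.  They remain orphans by Step 2, since a
twin cannot be born later.

{\em Step 5: no new twins.}  Suppose that twins of type $b$ are born in period $j$, at
$x \in B_w$ in $X$ and at $y \in B_v$ in $Y$.  Every location in $B_u$ is within $5r$ of
$y$.  So if the birth is at time $s$, then $(x,b)$ lies in the predictable set
\[
G_s = \{(x,b) \in F(X_{s-}) : x \in B_w, \ R_{ab} \leq 5r
   \text{ for every type } a \text{ of } Y_{s-} \text{ in } B_u\}.
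\]
The points of $X$ at distance less than $R$ from $x$ lie in $B_w^+$.  So these points
and the orphans all have distinct types, and~\eqref{EQN:regular} applies to them
jointly.  Let $\beta_s$ be the birth intensity of $X$ in $B_w$.  Together
with~\eqref{EQN:free}, and since $g(5r)>0$, this gives
\begin{equation}
\label{EQN:G}
\lambda\mu(G_s) \leq (1 - g(5r))^{e^{-\tau}\Lambda/8}\,\beta_s + C/\lambda
  \leq \lambda^{-c}\beta_s + C/\lambda .
\end{equation}

Let $z = 84r^2\tau\Lambda$.  Deaths of $X$ in $B_w$ during period $j$ have integrated
intensity at most $z$, so discard the event that there are $3z$ or more.  By Step 1 there
are then at most $4z$ births in $B_w$, so discard the event that also
$\int_{t_0}^t \beta_s \,ds \geq 16z$.  By~\eqref{EQN:G}, births of $X$ in $G_s$ now have
integrated intensity at most $\lambda^{-c}$.  Discard the event that one occurs.  This
proves the first conclusion of (i).

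{\em Step 6: old twins die.}  At time $t_0$ there are at most $84r^2\Lambda$ points of
$Y$ in $B_v$.  On average at most $\Lambda/1000$ of them live to time $t$.  Using a
Chernoff bound, discard the event that $\Lambda/500$ or more do.  With Step 5, this
shows that $\sigma$ is not matched.
\end{proof}

Call $\sigma$ an {\em $X$-fault} or a {\em $Y$-fault} when the corresponding event of
Lemma~\ref{LEM:step} occurs.  Sites with $j \leq 0$ are not faults.  In a large
space-time volume faults are plentiful, and the backward search must be steered around
them.  The following hierarchy is in the spirit of the stability proofs for noisy
automata of Toom~\cite{toom} and G\'acs~\cite{gacs}.  The new feature is that the search
controls $v$ but not $w$.  It is~\eqref{EQN:mult} that allows $X$-faults to be avoided
all the same.

Let $H = \lceil 30\Lambda \rceil$ and $L_0 = T_0 = N_0 = 1$.  Given positive integers
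$b_k$, define
\[
\ell_k = b_k (HT_k)^3, \quad L_{k+1} = \ell_k L_k, \quad
T_{k+1} = 3\ell_k T_k, \quad N_{k+1} = b_k^2 N_k .
\]
Take $b_k = HT_k$, so that $HT_{k+1} = 3(HT_k)^5$, until reaching the first $K$ with
$HT_K \geq (\log n)^3$.  Then take $b_K = \lceil n/(\log n)^{61} \rceil$ and stop.  We
have $HT_K \leq 3(\log n)^{15}$, and $N_k \geq (HT_k)^{1/3}$ for $1 \leq k \leq K$.
Hence
\begin{equation}
\label{EQN:scales}
L_{K+1} \leq T_{K+1} \leq n, \qquad N_K \geq \log n, \qquad
N_{K+1} \geq \log n \cdot \log t_n .
\end{equation}

Measure the distance between sites by
$\max\{\|v-v'\|, \|w-w'\|/R, |j-j'|\}$.  Let $\mathcal{B}_k(\sigma)$ be the ball of
radius $2T_k$ about $\sigma$, and let $\Gamma_k \leq CT_k^5$ be its size.  Faults and
matches of level 0 are the faults and matched sites already defined.  For
$0 \leq k \leq K$, say that $\sigma = (v,w,j)$ is
\begin{itemize}
\item an {\em $X$-fault of level $k+1$} if $\mathcal{B}_{k+1}(\sigma)$ contains $b_k^2$
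$X$-faults of level $k$ whose projections $(w',j')$ are pairwise more than $2HT_k$ apart;
\item a {\em $Y$-fault of level $k+1$} if the same holds for $Y$-faults and the
projections $(v',j')$;
\item a {\em match of level $k+1$} if, for more than half of the
$i \in \{1,\ldots,\ell_k\}^2$, there is a match $(v + L_k i, w_i, j)$ of level $k$ with
$\|w_i - w\| \leq RT_{k+1}$.
\end{itemize}
A match of level $k$ has a matched site with the same $j$ within distance $2T_k$.  So
there are no matches of any level with $j \leq 0$.

\begin{lemma}
\label{LEM:scales}
Let $0 \leq k \leq K+1$, and suppose that $\sigma = (v,w,j)$ is not a fault of level $k$
of either kind.
\begin{enumerate}
\item[(i)] If $\sigma$ is a match of level $k$, then for each $d \in \mathcal{D}$ there
is a match $(v + L_k d, w', j - T_k)$ of level $k$ with $\|w'-w\| \leq RT_k$.
\item[(ii)] If $v = w$, $j \geq 1$ and $X_{j\tau} = Y_{j\tau}$, then $\sigma$ is a match
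of level $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k = 0$ this is Lemma~\ref{LEM:step}.  Assume it for $k$, and suppose that $\sigma$
is not a fault of level $k+1$.  Call a pair $(v',j')$ {\em blocked} if some site
$(v',w',j') \in \mathcal{B}_{k+1}(\sigma)$ is a fault of level $k$ and, in addition,
either is a match of level $k$ or has $v' = w'$.

First count the blocked pairs.  By taking a maximal separated set, we cover the
projections $(v',j')$ of the $Y$-faults of level $k$ in the ball by fewer than $b_k^2$
cubes of radius $2HT_k$.  The same holds for the projections $(w',j')$ of the
$X$-faults.  So the $Y$-faults, and the $X$-faults with $v' = w'$, block at most
$Cb_k^2(HT_k)^3$ pairs.

An $X$-fault that is a match has a matched site at the same time within distance $2T_k$.
The projection $(w',j')$ of that site lies in one of the cubes, enlarged to radius
$3HT_k$.  By~\eqref{EQN:mult} there are at most $Cb_k^2(HT_k)^3$ such matched sites, and
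each accounts for at most $CT_k^2$ blocked pairs.  As $H$ is large, the total number of
blocked pairs is at most
\[
C b_k^2 (HT_k)^5 < \ell_k^2/16.
\]

For (ii), more than half of the pairs $(v + L_k i, j)$ are not blocked.  The
corresponding sites $(v + L_k i, v + L_k i, j)$ are not faults of level $k$, so they are
matches of level $k$.  Thus $\sigma$ is a match of level $k+1$.

For (i), fix $d$.  Call $v + L_k i$ a {\em start} if it carries one of the matches in the
definition, so that there are more than $\ell_k^2/2$ starts.  Call each of the
$\ell_k^2$ positions $v + L_{k+1}d + L_k i'$, for $i' \in \{1,\ldots,\ell_k\}^2$, a
{\em target}.  Join each start to each target by a route of exactly $3\ell_k$ steps.
The route first moves horizontally in steps of length $L_k$, then vertically, and then
stands still.  Each step lowers the time by $T_k$.

If a route contains no blocked pair, the induction hypothesis can be applied at each of
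its steps.  Indeed, each site reached is a match of level $k$ in
$\mathcal{B}_{k+1}(\sigma)$, and so is not a fault.  This produces a match of level $k$
at the target, at time $j - T_{k+1}$, whose second coordinate is within $RT_{k+1}$ of
$w_i$.

The difference $i'-i$ takes fewer than $4\ell_k^2$ values.  Routes with the same
difference are distinct spatial translates of one another, so they share no pair.  Hence
fewer than $\ell_k^4/4$ routes contain a blocked pair.  Some start $i$ therefore has
fewer than $\ell_k^2/2$ such routes.  For that $i$, the site
$(v + L_{k+1}d, w_i, j - T_{k+1})$ is a match of level $k+1$.
\end{proof}

\begin{lemma}
\label{LEM:prob}
For $0 \leq k \leq K+1$, a given site is an $X$-fault of level $k$ with probability at
most $\lambda^{-cN_k}$.  For $0 \leq k \leq K$, the same bound holds for the probability
that a given ball $\mathcal{B}_{k+1}(\sigma)$ contains such a fault.  The same is true
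of $Y$-faults.
\end{lemma}

\begin{proof}
Unfolding the definition of an $X$-fault of level $k$ gives $N_k$ $X$-faults of level 0,
all within distance $3T_k$ of it.  If two of them come from different faults of level
$i$ inside one fault of level $i+1$, then their projections $(w',j')$ are more than
$(2H - 6R)T_i \geq H$ apart.  So their regions $V_{w'} \times I_{j'}$ are disjoint.  By
Lemmas~\ref{LEM:rare}(a) and~\ref{LEM:step}, any one such family of sites consists of
$X$-faults with probability at most $\lambda^{-cN_k}$.

The number $P_k$ of possible families satisfies $P_0 = 1$ and
$P_{k+1} \leq (\Gamma_{k+1}P_k)^{b_k^2}$.  Therefore
\[
P_k^{1/N_k} \leq \prod_{i<k} \Gamma_{i+1}^{1/N_i}.
\]
The factor with $i = 0$ is at most $CH^{20}$.  For $1 \leq i < K$ we have
$\log\Gamma_{i+1} \leq C\log(HT_i)$ and $N_i \geq (HT_i)^{1/3}$, so these factors have
bounded product.  The factor with $i = K$ is bounded by~\eqref{EQN:scales}.  Thus $P_k$
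is at most $(CH^{20})^{N_k}$, and so is $\Gamma_{k+1}P_k$ when $k \leq K$.  Since $H$ is
of order $\log\lambda$, a union bound gives both claims with a smaller $c$.  The proof
for $Y$-faults is identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:slow}]
Let $J = \lceil t_n \rceil$, and let $E$ be the event that some site with
$1 \leq j \leq J$ is a fault of level $K+1$.  By Lemma~\ref{LEM:prob}
and~\eqref{EQN:scales},
\[
\prob(E) \leq 2n^4 J \, t_n^{-\log n} \leq 1/t_n.
\]
Outside $E$ there is no match of level $K+1$ with $j \leq J$.  Otherwise, repeated use of
Lemma~\ref{LEM:scales}(i) would give a match with $j \leq 0$.

For the first claim, modify the coupling so that $X$ follows $Y$ from the first time
$t \geq 0$ at which they agree.  This leaves the intensities of each run correct, so the
result is again a Markovian coupling.  If the runs meet by time $t_n$, then
$X_{J\tau} = Y_{J\tau}$.  Outside $E$, Lemma~\ref{LEM:scales}(ii) would then make
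$(0,0,J)$ a match of level $K+1$.  So a meeting by time $t_n$ implies $E$.

For the second claim, return to the original coupling.  Suppose that $\sigma = (v,w,j)$
is a match of level $k \leq K$ and that $\mathcal{B}_{k+1}(\sigma)$ has no fault of level
$k$.  Applying Lemma~\ref{LEM:scales}(i) along a route of $3\ell_k$ steps from $v$ to
each $v + L_k i$ shows that $(v,w,j - T_{k+1})$ is a match of level $k+1$.  Iterating
this from level 0, and using Lemma~\ref{LEM:prob}, gives
\[
\prob(\sigma \text{ is matched}) \leq 2\sum_{k=0}^K \lambda^{-cN_k} + \prob(E)
\qquad (j \leq J).
\]
The right side is at most $\lambda^{-c}$, with a smaller $c$.

Now let the given cell lie in $B_v$.  With probability at least $1 - C\lambda^{-2}$,
every point of $Y_t$ in $B_v$ was born after time $t - 14\Lambda$.  Almost surely a
common point of the two runs is a pair of twins, since no birth lands on a location
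already present in the other run.  By Lemma~\ref{LEM:step}(i), if twins are born in $B_v$
in period $j$, then either $(v,v,j)$ is a fault or one of a bounded number of sites
$(v,w',j-1)$ is matched.  Summing over the $O(\Lambda)$ relevant periods completes the
proof.
\end{proof}

\section{Conclusion}
\label{SEC:conclusion}

An artificial phase transition need not be an artifact of the bounding processes or of
the coupling.  For the multitype gas built here, dcftp is fast at low intensity.  At
higher intensities the chain still mixes rapidly, but no Markovian coupling brings two
runs together in less than nearly exponential time.

Two questions remain.  We have not shown that a single critical intensity separates the
fast and slow regimes.  Also, the proof needs many types, because they stop a coupling
from repairing a disagreement by moving a birth slightly.  For identical discs such
repairs may be possible, and we do not know whether some Markovian coupling is fast
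whenever their chain mixes rapidly.

\begin{thebibliography}{99}

\bibitem{agpp} K.~Anand, A.~G\"obel, M.~Pappik and W.~Perkins.
Perfect sampling for hard spheres from strong spatial mixing.
arXiv:2305.02450, 2023.

\bibitem{bck} E.~P. Bernard, C.~Chanal and W.~Krauth.
Damage spreading and coupling in Markov chains.
arXiv:1010.1195, 2010.

\bibitem{bcdp} A.-S. Boudou, P.~Caputo, P.~Dai~Pra and G.~Posta.
Spectral gap estimates for interacting particle systems via a Bochner-type identity.
{\em J. Funct. Anal.}, 232:222--258, 2006.

\bibitem{bk} K.~Burdzy and W.~S. Kendall.
Efficient Markovian couplings: examples and counterexamples.
{\em Ann. Appl. Probab.}, 10:362--409, 2000.

\bibitem{gacs} P.~G\'acs.
Reliable cellular automata with self-organization.
{\em J. Stat. Phys.}, 103:45--267, 2001.

\bibitem{gjmpps} A.~G\"obel, M.~Jenssen, M.~Michelen, M.~Pappik, W.~Perkins and
L.~Schiller.
Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps.
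arXiv:2606.28009, 2026.

\bibitem{hpp} T.~Helmuth, W.~Perkins and S.~Petti.
Correlation decay for hard spheres via Markov chains.
arXiv:2001.05323, 2020.

\bibitem{swap} M.~Huber.
Spatial birth-death swap chains.
{\em Bernoulli}, 18:1031--1041, 2012.

\bibitem{hmrx} M.~L. Huber, E.~McCall, D.~Rozenfeld and J.~Xu.
Bounds on the artificial phase transition for perfect simulation of repulsive point
processes.
arXiv:1010.3055, 2010.

\bibitem{hk} K.~Hukushima and W.~Krauth.
Damage spreading and coupling in spin glasses and hard spheres.
arXiv:2410.05544, 2024.

\bibitem{kendall} W.~S. Kendall.
Geometric ergodicity and perfect simulation.
{\em Electron. Commun. Probab.}, 9:140--151, 2004.

\bibitem{km} W.~S. Kendall and J.~M{\o}ller.
Perfect simulation using dominating processes on ordered spaces, with application to
locally stable point processes.
{\em Adv. in Appl. Probab.}, 32:844--865, 2000.

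\bibitem{kko} Y.~Kondratiev, T.~Kuna and N.~Ohlerich.
Spectral gap for Glauber type dynamics for a special class of potentials.
{\em Electron. J. Probab.}, 18, 2013.

\bibitem{kr} V.~S.~A. Kumar and H.~Ramesh.
Coupling vs.\ conductance for the Jerrum--Sinclair chain.
{\em Random Structures Algorithms}, 18:1--17, 2001.

\bibitem{lv} M.~Luby and E.~Vigoda.
Fast convergence of the Glauber dynamics for sampling independent sets.
{\em Random Structures Algorithms}, 15:229--241, 1999.

\bibitem{preston} C.~J. Preston.
Spatial birth-and-death processes.
{\em Bull. Inst. Int. Stat.}, 46:371--391, 1977.

\bibitem{pw} J.~G. Propp and D.~B. Wilson.
Exact sampling with coupled Markov chains and applications to statistical mechanics.
{\em Random Structures Algorithms}, 9:223--252, 1996.

\bibitem{toom} A.~L. Toom.
Stable and attractive trajectories in multicomponent systems.
In {\em Multicomponent Random Systems}, pages 549--575. Dekker, 1980.

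\end{thebibliography}

\end{document}
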